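# A Nearly Tight Tradeoff between Branching and Convexification for the AC Optimal Power Flow Problem on Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial branch-and-cut with second-order cone programming (SOCP) relaxations has been proposed as a substitute for semidefinite programming (SDP) in certifying solutions of the AC optimal power flow (OPF) problem. We determine its worst-case complexity on planar networks, up to a logarithmic factor in the exponent, for methods that branch and tighten bounds on quantities involving boundedly many buses. A method of *width* $\omega$ may use any conic node relaxation of size at most $e^\omega$ that is independent of the generation costs and monotone in the variable bounds. It may also add arbitrarily many cuts derived from subsystems of treewidth below $\omega$.

For each $\omega$ between a large constant and a small multiple of $\sqrt n$, we construct a planar network with at most $n$ buses and a distribution of linear costs for which the standard SDP relaxation is exact. With high probability, any given SOCP-based method of width $\omega$ needs $\exp(\Omega(n/\omega))$ branching and tightening steps to reach a relative gap of $\omega^{-C}$, for a constant $C$. On a second family of networks, the same bound holds for SDP-based methods. Conversely, $\exp(O(n\log n/\omega))$ steps suffice on every bounded-degree planar network with polynomially bounded data, at inverse-polynomial feasibility and optimality tolerances.

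## 1 Introduction

### 1.1 Approaches to certifying global optimality

Local solvers usually find good solutions of the AC OPF problem. Proving that these solutions are nearly optimal is the harder task. The SDP relaxation [18] often gives such a proof, but it is expensive on large networks.

Kocuk, Dey and Sun [16] proposed a different route. They express the rank constraint through $2\times2$ minors and convexify these over edges and cycles. The resulting SOCP relaxation is then improved by bound tightening and spatial branching. On their benchmark set, this gave smaller average gaps than the SDP relaxation. Branching and bound tightening have also been combined with SDP relaxations [8, 14]. Two questions arise. Can cheap relaxations and branching always do the work of one SDP? More generally, how much branching can a stronger relaxation save?

Three groups of lower bounds are relevant, and none answers these questions.

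The first group consists of NP-hardness results [5, 19]. They do not concern instances on which the SDP relaxation is exact.

The second group bounds the size of branch-and-bound trees for a specified relaxation [3, 9, 13]. A better relaxation may escape such a bound.

The third group bounds the size of all extended formulations. The semidefinite cone has no SOCP representation [11], and its polyhedral and small-block approximations are large [12, 24]; see also [6]. Exponential bounds are known for correlation polytopes of planar graphs [1] and for SDP formulations of sparse combinatorial problems [20]. Bounds on mixed-integer formulations have been derived from bounds on extended formulations [22]. However, bounded-degree planar networks have approximate linear formulations of size $\exp(O(\sqrt n\log n))$ [4]. An argument that only bounds the size of one formulation must stop there.

### 1.2 Our contributions

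We prove lower bounds that hold simultaneously for all relaxations, cuts and branching rules in a class defined in Section 3. The width $\omega$ of a method bounds two quantities: the logarithm of the size of its cost-independent monotone relaxations, and the bag size of the tree decompositions from which its cuts are derived. Branching and tightening act on quantities involving boundedly many buses. Both they and the cuts may depend on the costs.

1. On planar instances that the standard SDP relaxation solves exactly, SOCP-based methods of width $\omega$ need $\exp(\Omega(n/\omega))$ steps (Theorem 3.1). The lines are passive, all marginal costs are positive, and the angle limit is any fixed number in $(0,\pi/2)$.
2. The same bound holds for SDP-based methods, on planar instances with fixed voltage magnitudes and narrow angle limits (Theorem 3.2).
3. The exponent $n/\omega$ is optimal up to a factor $O(\log n)$ (Theorem 3.3).

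The lower bounds hold for $C\le\omega\le\sqrt{n/C}$ and a relative gap that is inverse polynomial in $\omega$. Thus polynomial-size relaxations in this class leave $\exp(\Omega(n/\log n))$ steps to be done, far above the size of a single formulation of the whole problem. The algorithm of [16] has constant width on these networks, and needs $\exp(\Omega(n))$ nodes to reach a small constant relative gap.

The main step extracts one small matrix factorization from many small trees, each adapted to its own cost vector. We find a region that lies inside a leaf for many cost vectors. The Sauer–Shelah lemma then shows that these vectors realize every sign pattern on a large set of coordinates.

Section 2 fixes the OPF model, and Section 3 states the results. Section 4 carries out the extraction, and Section 5 builds the networks. Sections 6 and 7 prove the lower and upper bounds. Two probabilistic estimates are proved in the appendices.

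## 2 AC Optimal Power Flow Problem

Let $\mathcal N=(\mathcal B,\mathcal L)$ be a connected network. A *state* $v$ assigns a magnitude $|V_i|$ and an angle $\theta_i$ to each bus, and $V_i=|V_i|e^{\mathrm i\theta_i}$. Line $(i,j)$ has series admittance $g_{ij}-\mathrm ib_{ij}$ with $g_{ij},b_{ij}\ge0$. Bus $i$ has shunt conductance $g_i\ge0$ and load $p_i^d+\mathrm iq_i^d$. Flows and generation are

$$S_{ij}=(g_{ij}+\mathrm ib_{ij})(|V_i|^2-V_i\overline{V_j}),\qquad p_i^g+\mathrm iq_i^g=p_i^d+\mathrm iq_i^d+g_i|V_i|^2+\sum_{j:(i,j)\in\mathcal L}S_{ij}.$$

For marginal costs $\lambda_i$, which we call *prices*, the problem is

$$
\begin{aligned}
z^*=\min\ & f(v)=\sum_{i\in\mathcal B}\lambda_ip_i^g\\
\text{s.t. }& p_i^{\min}\le p_i^g\le p_i^{\max},\quad q_i^{\min}\le q_i^g\le q_i^{\max},\quad V_i^{\min}\le|V_i|\le V_i^{\max},\\
& |S_{ij}|\le S_{ij}^{\max},\quad |\theta_i-\theta_j|\le\theta_{ij}^{\max},\quad \theta_{\rm ref}=0,
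\end{aligned}\tag{1}
$$

where $\theta_{ij}^{\max}<\pi/2$. The word *network* includes all data except the prices. The standard SDP relaxation replaces $VV^*$ by a Hermitian matrix $X\succeq0$, and writes the angle limits as $|\Im X_{ij}|\le\tan(\theta_{ij}^{\max})\Re X_{ij}$.

## 3 Spatial Branch-and-Cut Methods

### 3.1 Relaxations, cuts and certificates

Fix a constant $r\ge2$. A method works with a finite vector $\xi(v)$ of real *lifted variables*. Each is a function of the states of at most $r$ buses, which form its *support*. The lifted variables include $|V_i|^2$ for every bus, and the real and imaginary parts of $V_i\overline{V_j}$ for every line. Hence $f$ is affine in $\xi$. A *box* is a product of intervals in $\xi$-space, with open or closed ends.

**Definition 3.1.** A *scheme* of size $s$ and block order $d$ assigns to each box $B$ a set

$$R(B)=\{\xi:\ \exists Z_1,Z_2,\ldots\succeq0,\ \mathcal A_B(\xi,Z)=0\}.$$

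Here $\mathcal A_B$ is affine, and the real symmetric matrices $Z_j$ have order at most $d$ and total order at most $s$. We require that:

- $R(B)$ contains $\xi(v)$ for every feasible $v$ with $\xi(v)\in B$;
- $R(B')\subseteq R(B)$ whenever $B'\subseteq B$;
- $R(B)$ does not depend on the prices.

Linear programs correspond to $d=1$. SOCPs correspond to $d=2$, up to a constant factor in size. A scheme may depend on the network in any way and need not be efficiently constructible.

**Definition 3.2.** An affine inequality $h(\xi)\ge0$ is a *$w$-local cut* for $B$ if some tree decomposition of a set of buses, with at most $w$ buses per bag, has two properties:

- each variable occurring in $h$ is supported in a bag;
- $h(\xi(v))\ge0$ for every state $v$ satisfying those constraints of (1) and those bounds of $B$ that are supported in a bag.

**Definition 3.3.** A *method of width $\omega$* consists of lifted variables and a scheme of size at most $e^\omega$. For given prices, a *certificate* for the lower bound $\gamma$ is a collection of pairwise disjoint boxes covering all feasible $\xi(v)$. Each box $B$ comes with a set of $\omega$-local cuts, possibly infinite, such that $f\ge\gamma$ at every point of $B\cap R(B)$ that satisfies the cuts.

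The leaves of a spatial branch-and-cut tree form a certificate, once one side of each split is made open. Bound tightening is also covered. Suppose that the relaxation on $B$, possibly with an incumbent cutoff, implies $\xi_a\ge l$. Then the discarded part $B\cap\{\xi_a<l\}$ is one more box of the certificate. So the number of boxes is at most the number of leaves plus the number of tightening steps.

The algorithm of [16] fits this model with $r=4$ and with $R(B)$ equal to the whole space. Its conic line constraints, edge cuts and arctangent envelopes are $2$-local. Its balance constraints involve one bus and its neighbors. Its McCormick and SDP cycle cuts are $4$-local for cycles of any length, with the 3- and 4-cycles of the triangulation as bags. The model also permits exact convex hulls of all cycles.

The standard SDP relaxation and moment relaxations of fixed order, with the bounds of $B$ imposed, are schemes of polynomial size. Some restriction on price-dependent cuts is unavoidable, since the cut $f\ge z^*$ alone solves any instance.

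### 3.2 Main results

Call a network *$(n,L)$-planar* if it is connected and planar, has at most $n$ buses and maximum degree at most $20$, and has all data bounded by $L$ in absolute value.

**Theorem 3.1.** Fix $r$, $V^{\max}\in[1,2]$ and $\theta^{\max}\in(0,\pi/2)$. There are $c,C>0$ with the following property. For all integers $\omega\ge C$ and $n\ge C\omega^2$, there are an $(n,\omega^C)$-planar network, with voltage limits $[1,V^{\max}]$ and angle limits $\theta^{\max}$, and a distribution of prices in $[1,40]^{\mathcal B}$, such that:

(a) For all prices in the support, $0<z^*\le n\omega^C$. The standard SDP relaxation has value $z^*$ and a unique optimal matrix, which has rank one.

(b) Fix any method of width $\omega$ whose block order satisfies $d\log(2d)\le\omega$. With probability at least $1-e^{-cn/\omega}$, every certificate for $z^*-n\omega^{-C}$ has at least $e^{cn/\omega}$ boxes.

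**Theorem 3.2.** Fix $r$. There are $c,C>0$ with the following property. For all integers $\omega\ge C$ and $n\ge C\omega^2$, there are an $(n,\omega^C)$-planar network, with voltage magnitudes fixed at $1$ and angle limits in $[\omega^{-C},\pi/6]$, and a distribution of prices in $[1,40]^{\mathcal B}$, such that $0<z^*\le n\omega^C$ and statement (b) holds with no restriction on the block order.

For the upper bound, let $z(\eta)$ be the least cost of a state that violates each constraint of (1) by at most $\eta$.

**Theorem 3.3.** Consider an $(n,L)$-planar network with prices bounded by $L\ge2$. Let $0<\eta<1$, let $w\ge2$ be an integer, and put $\ell=\log(nL/\eta)$. Include $|V_i|$ and $\theta_i$ among the lifted variables. Then $z(\eta)-\eta$ has a certificate with $\exp(O(n\ell/w))$ boxes that uses only $O(w)$-local cuts. The same boxes form a certificate, without cuts, for a linear scheme of size $\exp(O(w\ell))$.

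On the networks of Theorems 3.1 and 3.2, we will see that $z(\eta)\ge z^*-\eta n\omega^{O(1)}$. The upper and lower bounds therefore apply at the same accuracy.

## 4 From Certificates to Matrix Factorizations

Fix a network and a method of width $\omega\ge r$. Let $v(x)$, $x\in\{\pm1\}^p$, be feasible states in which the state of each bus depends on at most six coordinates of $x$. A *junta* will mean a function of at most $6\omega$ coordinates. Expectations over cubes and subcubes are uniform.

### 4.1 The cone of a subcube

For a subcube $\sigma$, let $B_\sigma$ be the smallest closed box containing $\xi(v(x))$ for all $x\in\sigma$. For each $x\in\sigma$, fix matrices $Z_j(x)\succeq0$ witnessing $\xi(v(x))\in R(B_\sigma)$. Let $\mathcal C_\sigma$ be the cone of functions on $\sigma$ of the form

$$x\mapsto\sum_j\langle A_j,Z_j(x)\rangle+(\text{a sum of nonnegative juntas}),\qquad A_j\succeq0.$$

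This cone is independent of the prices. It is also closed. Indeed, we may take $A_j$ supported on the range of $\mathbb E_\sigma Z_j$, and expand the juntas with nonnegative coefficients in indicators of subcubes. The mean of the function then bounds all the coefficients.

The next statement adapts the factorization argument of [15, 27] to a node with local cuts.

**Proposition 4.1.** Suppose a box $B$ of a certificate for $\gamma$ contains $\xi(v(x))$ for all $x\in\sigma$. Then $f(v(\cdot))-\gamma\in\mathcal C_\sigma$.

*Proof.* We first show that $h(\xi(v(\cdot)))\in\mathcal C_\sigma$ for each $\omega$-local cut $h\ge0$ of $B$. Let $D_i$ be the finite set of states that bus $i$ takes over $\sigma$. Add to $h$ a large penalty for each violated constraint or bound that is supported in a bag. The result is nonnegative on $\prod_iD_i$ and is a sum of functions of single bags.

Root the tree. At a leaf, minimize the bag's function over the buses absent from its parent. Subtract this minimum from the leaf's function and add it to the parent's. Remove the leaf and repeat. This writes the penalized function as a sum of nonnegative functions of single bags. At $v(x)$ the penalties vanish, and each summand is a junta.

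Now suppose $f(v(\cdot))-\gamma\notin\mathcal C_\sigma$. Then some signed measure $\nu$ on $\sigma$ is nonnegative on $\mathcal C_\sigma$ and negative on $f(v(\cdot))-\gamma$. After adding a small multiple of the uniform measure and rescaling, $\nu$ has total mass one. Put

$$\xi^\nu=\sum_x\nu(x)\xi(v(x)),\qquad Z_j^\nu=\sum_x\nu(x)Z_j(x).$$

We have $\langle A,Z_j^\nu\rangle\ge0$ for all $A\succeq0$, so $Z_j^\nu\succeq0$. Hence $\xi^\nu\in R(B_\sigma)\subseteq R(B)$. The slack of each bound of $B_\sigma$ is a nonnegative junta, so $\xi^\nu\in B_\sigma\subseteq B$. By the first part of the proof, $\xi^\nu$ satisfies all the cuts. But $f(\xi^\nu)<\gamma$, a contradiction. ∎

### 4.2 A common subcube for many price vectors

The following decomposition uses a standard argument for bounded-width Boolean formulas; see, for example, [25].

**Proposition 4.2.** Let $S\subseteq\{\pm1\}^p$ be defined by conditions on at most $q$ coordinates each, and let $D$ be a positive integer. Then $S$ contains disjoint subcubes, each of codimension at most $q2^{q+1}D$, which cover $S$ except for a set of measure at most $e^{-D}$.

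*Proof.* We use induction on $q$. The cases $q=0$ and $S=\emptyset$ are trivial. Discard the conditions that always hold, and choose a maximal family of the others with disjoint supports.

If the family has at least $2^qD$ members, then $S$ has measure at most $(1-2^{-q})^{2^qD}\le e^{-D}$. Otherwise its supports contain at most $q2^qD$ coordinates in total, and these meet every condition. For each assignment to these coordinates, the remaining conditions involve at most $q-1$ coordinates each. Apply the induction hypothesis to every such assignment. ∎

Now let price vectors be indexed by $y\in\{\pm1\}^p$, with costs $f_y$ and targets $\gamma_y$. Let $F_y$ be arbitrary nonnegative functions on the cube.

**Proposition 4.3.** For $0<\varepsilon\le1/100$ there is $c=c(\varepsilon,r)>0$ such that the following holds for large $p$. Suppose that, for at least a fraction $2^{-p/20}$ of the vectors $y$, the bound $\gamma_y$ has a certificate with at most $e^{cp}$ boxes. Then there are a subcube $\sigma$ of codimension at most $\varepsilon p$, a set $J$ of at least $p/4$ free coordinates of $\sigma$, and a set $Y\subseteq\{\pm1\}^p$ such that:

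(i) every sign pattern on $J$ is the restriction of some $y\in Y$;

(ii) every $y\in Y$ satisfies $f_y(v(\cdot))-\gamma_y\in\mathcal C_\sigma$ and $\mathbb E_\sigma F_y\le\frac43\mathbb EF_y$.

*Proof.* Fix $y$ and a certificate with $N\le e^{cp}$ boxes. The preimages of the boxes under $x\mapsto\xi(v(x))$ partition the cube. Each preimage is defined by conditions on at most $6r$ coordinates.

Apply Proposition 4.2 to each preimage, with $D=\lceil\log4N\rceil$. For small $c$ and large $p$, we obtain disjoint subcubes of codimension at most $\varepsilon p$ and total measure at least $3/4$. Since $F_y\ge0$, its mean on one of them is at most $\frac43\mathbb EF_y$. By Proposition 4.1, this subcube satisfies (ii) for $y$.

Let $H$ be the binary entropy function. There are at most $2^{(H(\varepsilon)+\varepsilon)p}\le2^{0.091p}$ subcubes of codimension at most $\varepsilon p$. So a single subcube $\sigma$ satisfies (ii) for a set $Y$ of at least $2^{0.859p}$ vectors. The projection of $Y$ to the free coordinates of $\sigma$ has size at least

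$$2^{0.849p}>2^{H(1/4)p}\ge\sum_{j\le p/4}\binom pj.$$

By the Sauer–Shelah lemma [21], a set of sign vectors larger than the right-hand side realizes every pattern on some set of more than $p/4$ coordinates. This gives (i). ∎

A *factorization* of a matrix $M$ is an identity $M(u,z)=\sum_j\langle A_j(u),G_j(z)\rangle$ in which all $A_j(u)$ and $G_j(z)$ are positive semidefinite.

**Proposition 4.4.** Let $h\ge6\omega$. Let $z\mapsto x(z)$ be a random map from $\{\pm1\}^h$ to $\sigma$ such that, in every outcome, each coordinate is a constant or has the form $\pm z_i$. If $M_u\in\mathcal C_\sigma$ for all $u$, then $M(u,z)=\mathbb EM_u(x(z))$ has a factorization consisting of blocks with the orders of the $Z_j$, and at most $(eh/(3\omega))^{6\omega}$ further blocks of order one.

*Proof.* Take $G_j(z)=\mathbb EZ_j(x(z))$. In each outcome, a nonnegative junta of $x$ becomes a nonnegative junta of $z$. It is therefore a nonnegative combination of the $\binom h{6\omega}2^{6\omega}$ indicators of subcubes of codimension $6\omega$. ∎

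## 5 Encoding Quadratic Forms in a Planar Network

This section builds one network in which the prices select arbitrary quadratic forms.

**Proposition 5.1.** Fix $V^{\max}\in[1,2]$ and $\theta^{\max}\in(0,\pi/2)$. Let $K$ be large, let $m\ge1$, and put $\Delta=K^{-26}/4$. There is an $(O(mK^2),K^{O(1)})$-planar network with voltage limits $[1,V^{\max}]$ and angle limits $\theta^{\max}$. It has feasible states $v(x)$, indexed by $x=(x_1,\ldots,x_m)\in(\{\pm1\}^K)^m$, in which each bus depends on at most two coordinates.

For any real symmetric $K\times K$ matrices $W_1,\ldots,W_m$ with entries in $[-K^2,K^2]$, there are prices in $[1,40]^{\mathcal B}$ and a number $z_0$ such that:

(a) $f(v(x))=z_0+\Delta\big(\sum_tx_t^TW_tx_t+E(x)\big)$, where $E$ is a sum of functions of at most two coordinates whose supremum norms add up to $O(m)$.

(b) If all $W_t\succeq0$, then $z^*=z_0$. The SDP relaxation has value $z_0$ and a unique optimal matrix, of rank one.

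(c) If $V^{\max}=1$, the angle limits on a fixed set of lines can be lowered to $K^{-7}$ so that all $v(x)$ remain feasible and

$$z^*\ge z_0+\Delta\sum_t\Big(\min_{a\in[-1,1]^K}a^TW_ta-2\Big).$$

In all cases $0<z^*\le mK^{O(1)}$.

The proof occupies the rest of this section. Put

$$\Lambda=K^{12},\qquad\delta=K^{-7},\qquad\rho=K^{-14},\qquad\text{so that }\Delta=\delta^2/(4\Lambda).$$

### 5.1 Wires and crossings

As in planar reductions such as [1], we carry the variables along crossing wires. Our crossings are enforced by squares of linear forms, so that the SDP relaxation remains exact.

Draw $K+1$ oriented lines in general position, called *wires* $0,\ldots,K$. Put a *center* at each crossing, and a *terminal* on each piece into which the crossings cut a wire.

At the crossing of wires $i<j$, let $o$ be the center. Let $a,a'$ be the entering and leaving terminals of wire $i$, and $b,b'$ those of wire $j$. Insert the edges $oa,ob,oa',ob',ab,a'b,ab'$. The last three can be drawn along corners of faces of the arrangement. The resulting *block* is planar, with $O(K^2)$ vertices and maximum degree five.

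Given $W$, let $L$ be the symmetric matrix indexed by $0,\ldots,K$ that has zero row sums and lower right block $W$. Its off-diagonal entries have absolute value at most $K^3$. For complex values on the vertices, define

$$
\begin{aligned}
P&=\sum_{i<j}\big(|V_a+V_b-2V_o|^2+|V_{a'}+V_b-2V_o|^2+|V_a+V_{b'}-2V_o|^2\big),\\
Q_W&=\sum_{i<j}(K^{-2}-L_{ij})|V_a-V_b|^2+\Lambda P.
\end{aligned}
$$

The identity $|V_a+V_b-2V_o|^2=2|V_a-V_o|^2+2|V_b-V_o|^2-|V_a-V_b|^2$ shows that

$$\frac{Q_W}{4\Lambda}=\sum_{\text{edges }uu'}J_{uu'}|V_u-V_{u'}|^2,\qquad |J_{uu'}|\le1.\tag{2}$$

Let $w_i$ be the value at the first terminal of wire $i$, and put $U_i=w_i-w_0$. Then $-\sum_{i<j}L_{ij}|w_i-w_j|^2=U^*WU$.

Consecutive terminals of a wire differ by the difference of two residuals in $P$. By Cauchy–Schwarz, every terminal of wire $i$ is within $\sqrt{2KP}$ of $w_i$. At the crossing of wires $i$ and $j$ we therefore have $V_a-V_b=w_i-w_j+e_{ij}$, with $|e_{ij}|^2\le8KP$. Young's inequality gives

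$$(K^{-2}-L_{ij})|V_a-V_b|^2\ge(\tfrac12K^{-2}-L_{ij})|w_i-w_j|^2-10K^8|e_{ij}|^2.$$

There are at most $K^2$ crossings, and $80K^{11}\le\Lambda/2$ for large $K$. Summing yields

$$Q_W\ge U^*WU+\tfrac12K^{-2}\sum_{i<j}|w_i-w_j|^2+\tfrac12\Lambda P.\tag{3}$$

In particular, if $W\succeq0$, then $Q_W\ge0$, with equality only for constant $V$.

Take $m$ blocks, with the weights (2) for $W_1,\ldots,W_m$. Link the first terminals of their wires $0$ in a path, by edges of weight $J=1$. These terminals lie on the outer faces. The resulting *base graph* is connected and planar, with maximum degree five.

### 5.2 Realizing signed weights with passive lines

Write $\equiv$ for equality up to a real linear combination of the quantities $|V_u|^2$. A line $(u,u')$ with admittance $g-\mathrm ib$ contributes to the cost

$$\lambda_u\Re S_{uu'}+\lambda_{u'}\Re S_{u'u}\equiv-\Re(\kappa_{uu'}V_u\overline{V_{u'}}),\qquad\kappa_{uu'}=(\lambda_u+\lambda_{u'})g+\mathrm i(\lambda_u-\lambda_{u'})b.$$

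So a passive line can realize any $\kappa_{uu'}$ whose real part is positive and whose imaginary part is zero or has the sign of $\lambda_u-\lambda_{u'}$.

Consider a path $a,u,b$ with

$$\kappa_{ua}=2Se^{-\mathrm i\beta}(1-\zeta),\qquad\kappa_{ub}=2Se^{-\mathrm i\beta}\zeta,\qquad S>0.\tag{4}$$

Expanding the square shows that its contribution is

$$\equiv S\big|e^{-\mathrm i\beta}V_u-(1-\bar\zeta)V_a-\bar\zeta V_b\big|^2-2S\,\Re\big((\zeta-|\zeta|^2)V_a\overline{V_b}\big).\tag{5}$$

Give the base vertices prices in $\{1,\ldots,6\}$ according to a proper coloring. Replace each base edge $ab$, named so that $\lambda_a<\lambda_b$, by a direct line and three paths $a,u_j,b$. The network remains planar and has maximum degree at most $20$. The direct line is resistive with $\kappa_{ab}=2$, so it contributes $\equiv|V_a-V_b|^2$.

**Two fixed paths.** Put $\psi=\min\{\theta^{\max}/4,1/10\}$, $\tau=\psi\rho$ and $S_1=S_2=3/(\psi\tau)$. Use (4) with the following values.

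| Path | Price at $u_j$ | $\zeta_j$ | $\beta_j$ |
|---|---|---|---|
| 1 | $\lambda_a+\frac12$ | $-\tau(2\psi+\mathrm i)$ | $-3\psi$ |
| 2 | $7$ | $\tau(\psi+\mathrm i)$ | $-\psi/2$ |

For large $K$, the arguments of the four coefficients satisfy

$$
\begin{aligned}
\arg\kappa_{u_1a}&=3\psi+O(\tau)\in(0,\tfrac\pi2),&\arg\kappa_{u_1b}&=-\tfrac\pi2+3\psi-\arctan2\psi\in(-\tfrac\pi2,0),\\
\arg\kappa_{u_2a}&=\tfrac\psi2+O(\tau)\in(0,\tfrac\pi2),&\arg\kappa_{u_2b}&=\tfrac\pi2+\tfrac\psi2-\arctan\psi\in(0,\tfrac\pi2).
\end{aligned}
$$

Since $\lambda_a<\lambda_{u_1}<\lambda_b<\lambda_{u_2}$, passive lines realize all four, with admittances $O(K^{14})$. The number $\sum_{j=1,2}S_j(\zeta_j-|\zeta_j|^2)$ is real and lies in $[-3-7\rho,-3]$.

**An adjustable path.** Both lines of path 3 are resistive. The conductance is $1/\rho$ on $u_3a$ and $1/4$ on $u_3b$. The price at $u_3$ is $\mu\in[1,40]$.

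Thus $\kappa=\kappa_{u_3a}=(\lambda_a+\mu)/\rho$ and $\kappa'=\kappa_{u_3b}=(\lambda_b+\mu)/4$. This has the form (4) with $\beta_3=0$, $2S_3=\kappa+\kappa'$ and $\zeta_3=\kappa'/(\kappa+\kappa')$. The quantity

$$S_3(\zeta_3-\zeta_3^2)=\frac{\kappa\kappa'}{2(\kappa+\kappa')}$$

is below $1$ at $\mu=1$ and above $5$ at $\mu=40$. For any $J_{ab}\in[-1,1]$ we can therefore choose $\mu$ so that

$$1+\sum_{j=1}^3S_j(\zeta_j-|\zeta_j|^2)=J_{ab}.$$

By (5), the lines replacing $ab$ then contribute $\equiv J_{ab}|V_a-V_b|^2$ plus three squares. Only the prices $\mu$ depend on the matrices $W_t$. For all three paths, $S_j|\zeta_j|^2=O(\rho)$.

Summing over the network gives

$$f=z_0+V^*HV+\sum_ud_u(|V_u|^2-1),\tag{6}$$

where $V^*HV$ is the sum of the forms $Q_{W_t}/(4\Lambda)$, the linking terms and the squares in (5).

Choose shunt conductances so large that all $d_u>0$, for every choice of the prices $\mu$. Choose loads so that $p_u^g\ge1$ throughout the voltage range. Choose generation and flow limits that never bind in this range. All these numbers can be taken of size $K^{O(1)}$, which gives $0<z^*\le mK^{O(1)}$. The reference bus is the first terminal of wire $0$ in block $1$.

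### 5.3 Proof of Proposition 5.1

**(a)** In $v(x)$, all magnitudes equal one. Put $x_{t0}=0$. In block $t$, the terminals of wire $i$ have angle $\delta x_{ti}$. The center of the crossing of wires $i$ and $j$ has angle $\delta(x_{ti}+x_{tj})/2$. On a base edge $ab$, bus $u_j$ has angle $\theta_a+\beta_j$. Angle differences across lines are at most $3\psi+2\delta\le\theta^{\max}$, so $v(x)$ is feasible.

At a crossing, $|V_a-V_b|^2=\delta^2(x_{ti}-x_{tj})^2+O(\delta^4)$, and each residual in $P$ has modulus at most $\delta^2$. The crossing therefore contributes

$$\Delta\big(-L_{ij}(x_{ti}-x_{tj})^2+O(K^{-2})\big)$$

to $Q_{W_t}/(4\Lambda)$. The main terms sum to $\Delta x_t^TW_tx_t$.

Each square in (5) equals $S|\zeta|^2|V_a-V_b|^2=O(\rho\delta^2)=O(\Delta K^{-2})$. All terms on linking edges vanish. There are $O(mK^2)$ error terms, each depending on at most two coordinates. This proves (a).

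**(b)** By (3), $H\succeq0$. Its kernel is spanned by the vector $V^0$ that equals $1$ on the base vertices and $e^{\mathrm i\beta_j}$ on the buses $u_j$. This vector is feasible and has cost $z_0$.

By (6), the SDP objective is $z_0+\langle H,X\rangle+\sum_ud_u(X_{uu}-1)$. On the SDP feasible set this is at least $z_0$, with equality only at $X=V^0(V^0)^*$.

**(c)** In each block, lower the angle limit to $\delta$ on the direct line $ab$ at every crossing of wire $0$ with a wire $i$. The states $v(x)$ satisfy these limits.

Consider any feasible state and one block. Let $\varphi_i=\theta_b-\theta_a\in[-\delta,\delta]$ at the crossing of wires $0$ and $i$. The form $Q_W$ is invariant under a common phase rotation, so we may assume $w_0=1$. We have $V_b-V_a=V_a(e^{\mathrm i\varphi_i}-1)$. Together with the estimate on terminals, this gives

$$U=\mathrm i\varphi+e,\qquad|e_i|\le\tfrac12\delta^2+3\sqrt{2KP}.$$

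Since $\|W\|\le K^3$ and $\|\varphi\|\le\sqrt K\delta$, for large $K$ we obtain

$$U^*WU\ge\varphi^TW\varphi-\delta^2-2K^7\|e\|^2\ge\varphi^TW\varphi-2\delta^2-\tfrac12\Lambda P.$$

By (3), $Q_W\ge\varphi^TW\varphi-2\delta^2$. Substituting in (6) proves (c). ∎

## 6 Lower Bounds

In both proofs we set $k=C_1\omega$ for a large integer constant $C_1$, and use $K=\Theta(k)$ in Proposition 5.1. We take $m=\Theta(n/k^2)$ blocks, so that there are at most $n$ buses. The target is $\gamma=z^*-\Delta mk$. Then $mk=\Theta(n/\omega)$, and $\Delta mk\ge n\omega^{-C}$ for a large constant $C$.

Prices will be indexed by a uniform $y\in(\{\pm1\}^k)^m$. It suffices to contradict the hypothesis of Proposition 4.3 with $p=mk$. For $k/8\le h\le k$, the factorization in Proposition 4.4 has total order at most

$$e^\omega+(eC_1/3)^{6\omega}=\exp\big(O(k\log C_1/C_1)\big).\tag{7}$$

### 6.1 SOCP-based methods

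We need a lower bound for a shifted inner product matrix. Fawzi [12] proved a bound of $\exp(\Omega(\sqrt h))$ for its nonnegative factorizations. The tradeoff requires a linear exponent, which we prove in Appendix A.

**Proposition 6.1.** There is $c_1>0$ such that, for large $h$, the matrix

$$M(u,z)=(u^Tz)^2/h+299,\qquad u,z\in\{\pm1\}^h,$$

has no factorization with at most $e^{c_1h}$ blocks of order at most $d$, where $d\log(2d)\le c_1h$.

*Proof of Theorem 3.1.* Take $K=k$ and $W_t=y_ty_t^T$. Part (a) follows from Proposition 5.1(b).

For part (b), put $F_y(x)=\sum_t(y_t^Tx_t)^2$, so that $\mathbb EF_y=mk$. Suppose Proposition 4.3 applies with $\varepsilon=1/100$, and gives $\sigma$, $J$ and $Y$.

By Proposition 5.1(a), there is a constant $C_0$ such that $C_0m-E$ is a sum of nonnegative juntas. Adding this function and a nonnegative constant to $(f_y-\gamma_y)/\Delta$ gives

$$F_y+2mk\in\mathcal C_\sigma\qquad(y\in Y).$$

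Put $h=\lceil k/8\rceil$, and let $T$ be the set of blocks containing at least $h$ coordinates of $J$. Since $|J|\ge mk/4$, we have $|T|\ge m/8$. Select $h$ coordinates of $J$ in each block of $T$. For each $u\in\{\pm1\}^h$, choose $y(u)\in Y$ that equals $u$ on the selected coordinates of *every* block in $T$.

Define a random $x(z)\in\sigma$ as follows. On the selected coordinates of block $t\in T$, it equals $\pm z$, with an independent uniform sign. The other free coordinates are independent and uniform. All cross terms have mean zero, so

$$\mathbb E\big[F_{y(u)}(x(z))+2mk\big]=|T|(u^Tz)^2+\big(\mathbb E_\sigma F_{y(u)}-|T|h+2mk\big).$$

The last term is at most $\frac{10}3mk\le\frac{640}3|T|h<299|T|h$. For each $u$, raise it to $299|T|h$ by adding a nonnegative constant, and divide by $|T|h$.

Proposition 4.4 now factorizes the matrix of Proposition 6.1. The number of blocks is bounded by (7), and their order satisfies $d\log(2d)\le k/C_1$. For large $C_1$ this is a contradiction. ∎

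### 6.2 SDP-based methods

We use the following special case of a theorem of Pelleriti and Pokutta. A random string is *$q$-wise uniform* if its restriction to any $q$ coordinates is uniform.

**Theorem 6.1** (Main Theorem 1 in [20], for affine functions). There is $c_2>0$ with the following property. Let $\phi(u)$ and $\phi'(z)$ be strings in $\{\pm1\}^\ell$ that are both $2q$-wise uniform for uniform $u$ and $z$, where $q\ge1$. Suppose that

$$M(u,z)=a_0+a(z)^T\phi(u)\in[0,1]\quad\text{and}\quad a_0+\tfrac34a(z)^T\phi'(z)\le-\tfrac18$$

for all $u,z$. Then every factorization of $M$ has total order at least $c_2e^{c_2q}$.

As in [20], the strings come from a sparse parity system. Put $\varepsilon=10^{-3}$ and $\ell=2k/\varepsilon^2$. The following standard facts are proved in Appendix B.

**Proposition 6.2.** There is $c_0>0$ such that, for large $k$, there are triples $(i_e,j_e,l_e)\in\{1,\ldots,k\}^3$ and signs $b_e$, $1\le e\le\ell$, with the following properties. Write $\chi_e(x)=x_{i_e}x_{j_e}x_{l_e}$.

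(i) $\sum_eb_e\chi_e(x)\ge-\varepsilon\ell$ for all $x\in\{\pm1\}^k$.

(ii) Every set of $\alpha k$ indices contains at least $(\alpha^3-\varepsilon)\ell$ of the triples, and meets at most $(3\alpha+\varepsilon)\ell$ of them.

(iii) For uniform $x$, the string $(\chi_e(x))_e$ is $\lfloor c_0k\rfloor$-wise uniform.

*Proof of Theorem 3.2.* **Step 1: the quadratic forms.** Use $K=k+1+3\ell$ variables, named $x_i$, $x_*$, $\pi_e$, $a_e$ and $a_e'$. For $y\in\{\pm1\}^k$, consider the quadratic form

$$\sum_e\Big(b_e\chi_e(y)\,\pi_ex_*+(x_{i_e}+x_{j_e}+x_{l_e}+\pi_e-2a_e-2a_e')^2\Big).\tag{8}$$

On sign vectors, the square is at least $4$ if $\pi_e\ne\chi_e(x)$. Otherwise it vanishes for a suitable choice of $a_e,a_e'$.

Extend each $x\in\{\pm1\}^k$ by $x_*=1$, $\pi_e=\chi_e(x)$ and such a choice of $a_e,a'_e$. This extension is independent of $y$, and each of its coordinates depends on at most three coordinates of $x$. On it, (8) equals $\sum_eb_e\chi_e(y)\chi_e(x)$.

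The form (8) is even, so in minimizing it over sign vectors we may assume $x_*=1$. An incorrect $\pi_e$ gains at most $2$ and costs at least $4$. By (i), the minimum is therefore at least $-\varepsilon\ell$.

Let $W(y)$ be the matrix of (8) with its diagonal deleted. This changes the values on sign vectors by a constant. The new form is multilinear, so its minimum over $[-1,1]^K$ is attained at a sign vector. Its entries are bounded by $6\ell\le K^2$.

Apply Proposition 5.1(c) with $\theta^{\max}=\pi/6$ and $W_t=W(y_t)$. Restrict the states $v(\cdot)$ to the extensions just defined. They are now indexed by $\{\pm1\}^{mk}$, and each bus depends on at most six coordinates.

**Step 2: the factorization.** Suppose Proposition 4.3 applies with $F_y=0$ and $\varepsilon=10^{-3}$, and gives $\sigma$, $J$ and $Y$. Remove the error $E$ as in Section 6.1, and use the lower bound on $z^*$ in Proposition 5.1(c). Since $mk+O(m)\le\varepsilon\ell m$, we get

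$$2\varepsilon\ell m+\sum_{t,e}b_e\chi_e(y_t)\chi_e(x_t)\in\mathcal C_\sigma\qquad(y\in Y).$$

Regard each $\chi_e$ as a multilinear monomial. By (ii), at most $4\varepsilon\ell m$ terms of the sum contain a fixed coordinate of $\sigma$. Replace each of these terms by $1$, which adds a nonnegative junta.

Let $J_t\subseteq\{1,\ldots,k\}$ be the part of $J$ in block $t$. For $u\in\{\pm1\}^k$, choose $y(u)\in Y$ whose $t$-th block agrees with $u$ on $J_t$, for all $t$. Let the $t$-th block of $x(z)$ agree with $z$ on $J_t$, and let the other free coordinates be independent and uniform. Taking expectations gives

$$\text{const}+\sum_en_eb_e\chi_e(u)\chi_e(z),\qquad\text{const}\le6\varepsilon\ell m,$$

where $n_e$ counts the blocks $t$ for which $J_t$ contains all variables of $\chi_e$. By (ii) and convexity,

$$n_*:=\sum_en_e\ge\sum_t\big((|J_t|/k)^3-\varepsilon\big)\ell\ge(\tfrac1{64}-\varepsilon)\ell m\ge12\varepsilon\ell m.$$

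Raise the constant to $n_*/2$ and divide by $2n_*$. By Proposition 4.4, the matrix

$$M(u,z)=\frac14+\frac1{2n_*}\sum_en_eb_e\chi_e(u)\chi_e(z)$$

has a factorization of total order bounded by (7). In particular its entries are nonnegative, and they are at most $3/4$.

**Step 3: the contradiction.** Apply Theorem 6.1 with $\phi(u)_e=b_e\chi_e(u)$ and $\phi'(z)_e=-\chi_e(z)$. Its inequality reads $\frac14-\frac38=-\frac18$. By (iii), we may take $q=\Omega(k)$. The total order is therefore $\exp(\Omega(k))$, which contradicts (7) for large $C_1$. ∎

## 7 A Nearly Matching Upper Bound

We combine Baker's layering [2] with discretized linear formulations for bounded treewidth [4, 17].

*Proof of Theorem 3.3.* Divide the buses into breadth-first layers. For some $j$, the set $Z$ of buses in layers congruent to $j$ or $j+1$ modulo $w$ has size at most $2n/w$. A *strip* consists of the layers $j+iw,\ldots,j+(i+1)w+1$ for an integer $i$. Distinct strips meet only in $Z$. Every constraint of (1) involves at most three consecutive layers, so it is supported in some strip.

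In a planar graph, $w+2$ consecutive layers induce a subgraph of treewidth $O(w)$ [2, 10]. Add to each bag the neighbors of its buses within the strip. The bags still have size $O(w)$, and every constraint supported in the strip is now supported in a bag.

Feasible angles lie in $[-n\pi,n\pi]$. Partition the range of each pair $(|V_i|,\theta_i)$ into $e^{O(\ell)}$ rectangular cells of diameter at most $\eta/(nL)^{C'}$, where $C'$ is a large constant.

For a box $B$ and a strip $S$, call an assignment of cells to the buses of $S$ *admissible* if:

- each cell meets the bounds of $B$ on $|V_i|$ and $\theta_i$;
- each constraint supported in $S$ holds somewhere in the product of its assigned cells.

At the cell centers of each admissible assignment, evaluate $|V_i|^2$ and $V_i\overline{V_j}$ on the buses and lines of $S$. Let $P_S(B)$ be the convex hull of these vectors, enlarged by a fixed cube that covers the rounding error.

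Every state satisfying the constraints and bounds supported in the bags maps into $P_S(B)$. So the inequalities valid for $P_S(B)$ are $O(w)$-local cuts. Moreover, $P_S(B)$ has a linear formulation of size $e^{O(w\ell)}$, given by consistent probability distributions on the bags [4, 17]. It is monotone in $B$ and independent of the prices. Imposing all the sets $P_S(B)$ therefore defines a linear scheme of the stated size.

Branch until each bus of $Z$ is confined to one cell. This creates $\exp(O(n\ell/w))$ boxes. Consider one of them. If some $P_S(B)$ is empty, so is the relaxation.

Otherwise, divide the terms of $f$ among the strips, and minimize each part over the admissible assignments. The minimizers agree on $Z$, so they combine into one assignment for the whole network. Its centers violate each constraint by at most $\eta$, and hence have cost at least $z(\eta)$. The enlargements lower the bound by at most $\eta$. Thus the relaxation has value at least $z(\eta)-\eta$. ∎

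On the networks of Section 5, only voltage and angle limits can bind, and every angle limit is at least $\delta$. A state with violations at most $\eta$ becomes feasible if we project the magnitudes to their ranges, shift the reference angle to zero, and multiply all angles by $\delta/(\delta+\eta)$. This changes the cost by at most $\eta n\omega^{O(1)}$, which proves the claim made after Theorem 3.3.

## 8 Conclusion

For the methods of Section 3, at a relative gap inverse polynomial in the width $\omega$, the worst-case number $N$ of boxes on planar networks satisfies $\log N=n/\omega$ up to a logarithmic factor. For SOCP-based methods, this worst case occurs on instances that one SDP solves exactly. Better envelopes for the minors, additional cycle cuts and better branching rules on lifted variables cannot remove it.

The results are asymptotic, and the constants in the exponents are very small. The networks are artificial, so the results do not conflict with the computational success reported in [16]. The lower bounds do not cover branching on linear forms involving many buses, or price-dependent cuts that are neither local nor implied by the scheme. Whether the tradeoff survives general hyperplane branching remains open.

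## Appendix A: Proof of Proposition 6.1

Write $X=u^Tz/\sqrt h$ for uniform $u,z\in\{\pm1\}^h$. The selection of nearly orthogonal vectors in the next proof comes from lower bounds for the gap Hamming problem [7, 23, 26].

**Proposition A.1.** Let $t>0$ and $0<\epsilon<1$. There are $\alpha>0$ and numbers $t_h\to t$ such that, for large $h$, all sets $A,B\subseteq\{\pm1\}^h$ of measure at least $e^{-\alpha h}$ satisfy

$$\mathbb E[\cos(t_hX)\mid A\times B]\ge-e^{-t^2/2}-\epsilon.$$

*Proof.* Put $\tau=t\sqrt{\pi/2}$, $b=e^{-\tau^2/2}$ and $\epsilon'=\epsilon b/4$. Choose $\varrho\in(0,1)$ with $e^{-\tau^2(1-\varrho)/2}\le b+\epsilon'$. Put $q=\lfloor\varrho h/4\rfloor$ and $\alpha=\varrho\epsilon'^2/10$.

Let $g$ be a standard Gaussian vector in $\mathbb R^h$, and let $\mathcal E$ be the event $\operatorname{sign}g\in B$. Call $u$ *bad* if

$$\mathbb E[\cos(\tau u^Tg/\sqrt h)\mid\mathcal E]<-b-2\epsilon'.$$

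We claim that the bad vectors have measure at most $e^{-\varrho h/8}$.

For an orthogonal projection $\Pi$ of rank at most $q$,

$$\mathbb E_ue^{\|\Pi u\|^2/4}=\mathbb E_g\mathbb E_ue^{g^T\Pi u/\sqrt2}\le\mathbb E_ge^{\|\Pi g\|^2/4}\le2^{q/2}.$$

Hence $\Pr_u[\|\Pi u\|^2>\varrho h]\le e^{-\varrho h/8}$. If the claim fails, we can therefore choose bad vectors $u_1,\ldots,u_q$ such that the projection of each onto the span of its predecessors has squared norm at most $\varrho h$.

Put $Y_i=\cos(\tau u_i^Tg/\sqrt h)$. Condition on the projection of $g$ onto the span of $u_1,\ldots,u_{i-1}$. Then $u_i^Tg/\sqrt h$ is Gaussian with variance at least $1-\varrho$, so $Y_i$ has conditional mean at least $-b-\epsilon'$. Jensen's inequality on the left and Hoeffding's lemma on the right give

$$\Pr(\mathcal E)\,e^{q\epsilon'(b+2\epsilon')}\le\mathbb Ee^{-\epsilon'\sum_iY_i}\le e^{q(\epsilon'(b+\epsilon')+\epsilon'^2/2)}.$$

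Thus $\Pr(\mathcal E)\le e^{-q\epsilon'^2/2}<e^{-\alpha h}$ for large $h$. This contradiction proves the claim.

Since $\alpha<\varrho/8$, the bad vectors form an $o(1)$ fraction of $A$. Therefore

$$\mathbb E[\cos(\tau u^Tg/\sqrt h)\mid u\in A,\ \mathcal E]\ge-b-2\epsilon'-o(1).\tag{9}$$

Let $\chi=\mathbb Ee^{\mathrm i\tau|g_1|/\sqrt h}$ and $t_h=\sqrt h\arg\chi$. Independence of the coordinates gives

$$\mathbb E[e^{\mathrm i\tau u^Tg/\sqrt h}\mid\operatorname{sign}g=z]=|\chi|^he^{\mathrm it_hX}.$$

The variable $|g_1|$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. Hence $t_h\to t$ and $|\chi|^h\to be^{t^2/2}$. Dividing (9) by $|\chi|^h$ finishes the proof. ∎

*Proof of Proposition 6.1.* Apply Proposition A.1 with $t=30$ and $\epsilon=\beta/2$, where $\beta=e^{-450}$. Put $\Psi=\cos(t_hX)+\frac32\beta$, so that $|\Psi|\le2$.

Every rectangle satisfies $\mathbb E[\Psi\mathbf 1_{A\times B}]\ge-2e^{-\alpha h}$. Integrating over level sets, we obtain, for nonnegative functions $a$ and $g$,

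$$\mathbb E[\Psi\,a(u)g(z)]\ge-2e^{-\alpha h}\|a\|_\infty\|g\|_\infty.\tag{10}$$

On the other hand, $M=X^2+299$ and $\mathbb EX^4\le3$. The central limit theorem gives

$$\mathbb E[M\Psi]\to(300-900)\beta+450\beta=-150\beta.\tag{11}$$

Suppose $M=\sum_{j=1}^s\langle A_j,G_j\rangle$ with blocks of order at most $d$. After restricting to the range of $\mathbb EG_j$ and applying a congruence, we may assume $\mathbb EG_j=I$. Then $\mathbb E\operatorname{tr}G_j\le d$, and $\sum_j\operatorname{tr}A_j(u)=\mathbb E_zM=300$ for every $u$. We modify the factorization twice.

First, replace $G_j(z)$ by zero wherever its trace exceeds $e^{\alpha h/2}$. Each term is at most $\max M=h+299$. By Markov's inequality, the change in $L^1$ is at most $sd(h+299)e^{-\alpha h/2}$.

Second, take spectral decompositions of all $A_j(u)$ and $G_j(z)$. Move each unit eigenvector to a nearest point of a $\nu$-net of the unit sphere, where $\nu=\beta/(100d)$. The net has at most $(3/\nu)^d$ points. Each squared inner product changes by at most $4\nu$, so the change in $L^1$ is at most $4\nu\cdot300d=12\beta$.

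Group the terms by block and by pair of net points. The modified matrix is a sum of at most $s(3/\nu)^{2d}$ products $a(u)g(z)$, with $0\le a\le300$ and $0\le g\le e^{\alpha h/2}$. By (10),

$$\mathbb E[M\Psi]\ge-24\beta-\big(2sd(h+299)+600s(3/\nu)^{2d}\big)e^{-\alpha h/2}.$$

If $\log s$ and $d\log(2d)$ are at most $c_1h$ for a sufficiently small $c_1$, the right-hand side tends to $-24\beta$. This contradicts (11). ∎

## Appendix B: Proof of Proposition 6.2

Choose all indices and signs independently and uniformly. Properties (i) and (ii) consist of $3\cdot2^k$ inequalities. By Hoeffding's inequality, each fails with probability at most $e^{-\varepsilon^2\ell/2}=e^{-k}$. So both properties hold with probability $1-o(1)$.

Property (iii) holds unless the product of the $\chi_e$ over some set of $s$ triples is constant, where $1\le s\le c_0k$. This requires the $3s$ indices to split into equal pairs, which has probability at most $(3s/k)^{3s/2}$.

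Put $L=\ell/k$ and $c_0=(60L)^{-2}$. The probability that (iii) fails is at most

$$\sum_{1\le s\le c_0k}\Big(\frac{eLk}s\Big)^s\Big(\frac{3s}k\Big)^{3s/2}\le\sum_{s\ge1}(15L\sqrt{c_0})^s=\frac13.$$

All three properties therefore hold together with positive probability. ∎
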